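# On the average kernel size of ill-posed inverse problems with log-concave priors: sharp bounds for linear decoders in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average kernel size determines, up to a factor of two, the best accuracy that a single- or set-valued decoder can attain. It is defined through the posterior and is hard to evaluate. We compare it with the error of the Wiener filter, which is built from means and covariances alone. We consider finite-dimensional linear inverse problems with jointly log-concave signal and noise. Let $d$ be the effective number of measurements. It never exceeds the actual number, and for Gaussian noise it is a soft count of the modes above the noise level. We prove that, in every norm, the $p$th order error of the Wiener filter is at most $Cp\sqrt{1+d}$ times the optimal error. The order $\sqrt d$ cannot be improved, even by using another affine decoder. The proof rests on a spectral law: in the $j$th most favourable direction, non-linear decoding reduces the error variance by a factor of at most $1+Cd/j$. This is sharp for $j\le d$. We also bound from below the volume of any set-valued reconstruction that contains the signal with a given probability. All constants are independent of the dimensions.

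## 1. Introduction

Consider the problem
$$\text{given noisy measurements } y=Ax+e\in\mathbb R^m \text{ of a random signal } x\in\mathbb R^N,\text{ recover } x. \tag{1}$$
Burger and Roith [3] asked whether the reconstruction error in such problems can be quantified at all. Gottschling, Campodonico, Antun and Hansen [9] showed that, in a general metric, the optimal error lies between the *average kernel size* and half of it. They left open how to evaluate this quantity, and how the optimal decoder compares with decoders one can write down.

For Gaussian signal and noise both questions have a classical answer: the Wiener filter is optimal in every norm. Many priors used in imaging are log-concave but not Gaussian. Examples are uniform measures on convex model classes, and probability densities $e^{-J}$ with $J$ a convex regulariser such as the $\ell^1$ or total variation functional. We determine how much of the Gaussian answer survives for all such priors.

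Our contributions, all for linear forward maps and jointly log-concave signal and noise, are the following.

1. *The kernel size in every norm.* The error of the Wiener filter determines the average kernel size within a factor of order $\sqrt{1+d}$, for each fixed $p$. This order is optimal (Theorem 3.1).
2. *A spectral law for non-linear decoding.* The $j$th largest gain in variance over the Wiener filter is at most $1+Cd/j$ (Theorem 3.2). This gives an explicit two-sided estimate of the Euclidean kernel size (Corollary 3.3).
3. *A limit for set-valued decoders.* We bound the probability with which a reconstruction of given volume can contain the signal (Theorem 3.4).

**Remark 1.1.** In ill-posed problems it matters that the bounds involve $d$ rather than $m$. Refining the discretisation sends $m$ to infinity, whereas $d$ can be as small as the logarithm of the signal-to-noise ratio (Example 2).

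## 2. Preliminaries

The letters $C,c$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices.

### 2.1. The forward map and the model class

**Assumption 1.** In (1), $e=e_0+g$, where $(x,e_0)$ has a log-concave law and $g$ is Gaussian and independent of $(x,e_0)$. Degenerate laws, in particular $e_0=0$ or $g=0$, are allowed.

Put $a=Ax+e_0$. The *effective number of measurements* is
$$d=\operatorname{tr}\big(\operatorname{Cov}(y)^{+}\operatorname{Cov}(a)\big)\le m,$$
where $+$ denotes the pseudo-inverse. If $e_0=0$ and $g\sim N(0,\delta^2I)$, then $d=\sum_i\lambda_i/(\lambda_i+\delta^2)$, where the $\lambda_i$ are the eigenvalues of $A\operatorname{Cov}(x)A^T$.

### 2.2. Decoders and the kernel size

Fix a seminorm $\|\cdot\|$ on $\mathbb R^N$ and $p\in[1,\infty)$. Let $x'$ be a copy of $x$ that is conditionally independent of $x$ given $y$. Following [9], for a decoder $\varphi:\mathbb R^m\rightrightarrows\mathbb R^N$ with non-empty values and measurable residual, set
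$$\operatorname{Err}(\varphi,p)=\Big(\mathbb E\sup_{z\in\varphi(y)}\|x-z\|^p\Big)^{1/p},\qquad c_{\rm opt}(p)=\inf_\varphi \operatorname{Err}(\varphi,p),$$
$$\operatorname{kersize}(p)=\big(\mathbb E\|x-x'\|^p\big)^{1/p}.$$
The posterior mean and the Wiener filter are
$$\Psi_{\rm mean}(y)=\mathbb E[x\mid y],\qquad \Psi_{\rm lin}(y)=\mathbb Ex+\operatorname{Cov}(x,y)\operatorname{Cov}(y)^+(y-\mathbb Ey).$$
The triangle inequality and Jensen's inequality give the bounds of [9], here without any compactness assumption:
$$\tfrac12\operatorname{kersize}(p)\le c_{\rm opt}(p)\le \operatorname{Err}(\Psi_{\rm mean},p)\le\operatorname{kersize}(p). \tag{2}$$

Define the error covariances
$$K=\operatorname{Cov}\big(x-\Psi_{\rm mean}(y)\big)=\tfrac12\mathbb E(x-x')(x-x')^T,\qquad W=\operatorname{Cov}\big(x-\Psi_{\rm lin}(y)\big).$$
Then $K\preceq W$. On the range of $W$, write the eigenvalues of $W^{-1/2}KW^{-1/2}$ as $1/\gamma_1\le1/\gamma_2\le\cdots$. We call $\gamma_1\ge\gamma_2\ge\dots\ge1$ the *gains* of non-linear decoding.

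## 3. Main results

Assumption 1 is in force throughout. The proofs are in §7.

### 3.1. The kernel size in every norm

**Theorem 3.1.** For every seminorm and every $p\in[1,\infty)$ the following hold.

(i) We have
$$c_{\rm opt}(p)\le \operatorname{Err}(\Psi_{\rm lin},p)\le Cp\sqrt{1+d}\;c_{\rm opt}(p).$$
Consequently,
$$\frac{\operatorname{Err}(\Psi_{\rm lin},p)}{Cp\sqrt{1+d}}\le\operatorname{kersize}(p)\le2\operatorname{Err}(\Psi_{\rm lin},p).$$

(ii) We have $\mathbb E\|\Psi_{\rm mean}(y)-\Psi_{\rm lin}(y)\|\le C\sqrt d\;\operatorname{kersize}(1)$.

The decoder $\Psi_{\rm lin}$ does not depend on the seminorm. Its error is the expectation of an explicit function of $(x,e)$, so evaluating it requires no access to the posterior.

### 3.2. The spectrum of the kernel

**Theorem 3.2.** For every $j\le\operatorname{rank}W$,
$$\gamma_j\le1+\frac{Cd}{j}.$$
Moreover, $\sum_j\log\gamma_j\le Cd$.

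**Corollary 3.3.** Suppose $W\ne0$, with eigenvalues $w_1\ge w_2\ge\cdots$ and effective rank $r=\operatorname{tr}W/w_1$. In the Euclidean norm,
$$\max\Big\{\sum_j\frac{w_j}{1+Cd/j},\ \frac{\operatorname{tr}W}{1+Cd/r}\Big\}\le \tfrac12\operatorname{kersize}(2)^2=c_{\rm opt}(2)^2\le\operatorname{tr}W .$$

Thus two moments determine the Euclidean kernel size up to a constant when $r\ge d$, and asymptotically exactly when $r/d\to\infty$.

### 3.3. Set-valued decoders

**Theorem 3.4.** Let $B:\mathbb R^N\to\mathbb R^k$ be linear with $BWB^T$ invertible. Let $\varphi:\mathbb R^m\rightrightarrows\mathbb R^k$ have a Borel graph and satisfy $\operatorname{vol}\varphi(y)\le v$ for all $y$. Then
$$\mathbb P\big(Bx\in\varphi(y)\big)\le \frac{v}{\sqrt{\det (BWB^T)}}\,\Big(C\Big(1+\frac dk\Big)\Big)^{k/2}.$$

## 4. Examples

### Example 1: The bounds are sharp

Let $1\le k\le m$ and $q=\lfloor m/k\rfloor$. Let $y\in\mathbb R^m$ have independent coordinates with density $\frac12e^{-|u|}$. Choose disjoint sets $S_1,\dots,S_k$ of $q$ indices each, and put
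$$t_i=\sum_{l\in S_i}|y_l|+E_i,\qquad x=(y,t),$$
where the $E_i$ are independent standard exponential variables, independent of $y$. The density of $x$ is the exponential of a concave function on a convex cone. We measure $y$ without noise, so $d=m$.

By symmetry, $t$ and $y$ are uncorrelated. On the $t$-coordinates we therefore have $K=I$ and $W=(1+q)I$. Hence $\gamma_k=1+\lfloor d/k\rfloor$ and $r=k$. This shows that the first bound of Theorem 3.2 is sharp for $j\le d$, and that the factor $1+Cd/r$ is sharp for $r\le d$.

A unit cube with corner at $t-E$ is a function of $y$ and contains $t$ with probability $(1-e^{-1})^k$. So Theorem 3.4 is sharp up to a factor $C^k$ for $k\le d$.

Finally take $k=1$ and the Euclidean norm. Then $c_{\rm opt}(p)\le Cp$. The $t$-error of any affine decoder is log-concave with variance at least $1+d$, so its first absolute moment is at least $c\sqrt{d}$. The order $\sqrt d$ in Theorem 3.1 is therefore necessary for every fixed $p$.

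### Example 2: Ill-posed problems with white noise

Let $e_0=0$ and $g\sim N(0,\delta^2I)$ with $\delta\le1/2$.

Suppose first that $\operatorname{Cov}(x)\preceq I$ and that the singular values of $A$ are at most $e^{-\beta i}$, with $\beta>0$. Then $d\le C_\beta\log(1/\delta)$. For every log-concave prior, every norm and every discretisation, the Wiener filter is optimal within a factor $C_\beta\, p\sqrt{\log(1/\delta)}$.

Suppose instead that $\operatorname{Cov}(x)=\operatorname{diag}(i^{-2\alpha})$ and $A=\operatorname{diag}(i^{-\beta})$, with $\alpha>1/2$ and $\beta\ge0$. Put $n=\delta^{-1/(\alpha+\beta)}$ and assume $N\ge n$. Up to constants depending on $\alpha$ and $\beta$, we have $d\lesssim n$, $w_1\le n^{-2\alpha}$ and $\operatorname{tr}W\asymp n^{1-2\alpha}$. Corollary 3.3 gives the Euclidean rate
$$\operatorname{kersize}(2)\asymp\delta^{(\alpha-1/2)/(\alpha+\beta)}$$
for every log-concave prior with this covariance.

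## 5. Relation to previous work

**Kernel sizes.** The framework and the bounds (2) come from [9]. Empirical versions, computed from samples of the feasible sets, are studied in [10]. Our bounds need no such samples, but they assume log-concavity and a linear forward map.

**Linear versus non-linear decoders.** The optimality of affine decoders for Gaussian measures is classical [16, 18]. In the worst-case setting, with a symmetric convex model class and $m$ exact measurements, linear decoders lose at most a factor of order $\sqrt m$; see [5] and the references there. Theorem 3.1 is an average-case counterpart, with $m$ replaced by $d$. We know of no published bound of this kind that covers all log-concave priors and all norms.

**Convex geometry.** For $d=0$, Theorem 3.4 is the slicing theorem of Klartag and Lehec [12]. For the uniform measure on a convex body and exact measurements, slicing and the Rogers–Shephard inequality give the factor $(C(1+m/k))^k$. Theorem 3.4 replaces it by its square root. We use the sharp thin-shell estimate [4] in Letwin's more general form [13].

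**Methods.** Proposition 7.1 is built on the tensor estimate from OpenAI's proof of the logarithmic Brunn–Minkowski conjecture [14], which was carried over to centred bodies in [17]. With $m$ on its right-hand side, the proposition follows from that estimate by Cauchy–Schwarz. The additional step here is the reduction from $m$ to $d$.

The control of volumes through the Hessian of a logarithmic Laplace transform is due to Klartag [11] and Eldan–Klartag [7]. Lemma 7.6 is a computation in Eldan's stochastic localisation [6]. Lemma 7.7 adapts Pisier's use of Bernstein's inequality in the theory of $K$-convexity [15].

## 6. Discussion and Outlook

Some hypothesis on the prior is needed. If $x=(u,u^2)$ with $u$ Gaussian and $y=u$, the kernel size vanishes while $W\ne0$. Our results also say nothing about non-linear forward maps or multiplicative noise.

Theorem 3.2 gives $\sum_j(\gamma_j-1)\le Cd\log(2+d)$. We expect that the logarithm can be removed, but have not proved this. It also remains open whether an explicit non-linear decoder attains the kernel size within a universal constant for all log-concave priors.

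## 7. Proofs

Restricting $y$ to the affine hull of its support, and appending independent Gaussian coordinates to $g$, changes none of $d$, $K$ and $W$. We may thus assume that $\operatorname{Cov}(y)$ is invertible and $m\ge2$.

### 7.1. Results from the literature

We freely use the Prékopa–Leindler inequality and other standard facts on log-concave measures from [2]. A random vector is *isotropic* if it is centred and has covariance $I$.

**(A)** [13, Theorem 1.2]. If $Z$ is isotropic and log-concave and $H$ is symmetric, then $\operatorname{Var}\langle HZ,Z\rangle\le8\|H\|_{HS}^2$.

**(B)** [8], combined with (A). If $Z$ is isotropic and log-concave in $\mathbb R^q$ and $\Gamma$ is standard Gaussian, then $\mathbb E\|Z\|\le C\log(2q)\,\mathbb E\|\Gamma\|$ for every seminorm.

**(C)** [1]. Every symmetric convex body $T\subset\mathbb R^k$ satisfies $\operatorname{vol}T\cdot\operatorname{vol}T^\circ\ge(c/k)^k$.

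**(D)** Let $e^{-V}$ be a smooth centred probability density on $\mathbb R^m$, $m\ge2$, with $\nabla^2V\succeq\varepsilon I$. There is a smooth convex $\phi$ with bounded, positive definite Hessian such that $\nabla\phi$ is a diffeomorphism of $\mathbb R^m$ carrying $e^{-\phi}$ to $e^{-V}$ [17, §3.1].

Let $\psi$ be the Legendre transform of $\phi$, and put $\tau=(\nabla^2\psi)^{-1}$ and $\mathcal Lu=y\cdot\nabla u-\operatorname{tr}(\tau\nabla^2u)$. For $u\in C_c^\infty$ put $f=\mathcal L(\mathcal L-1)u$ and $U=\tau(\nabla^2u)\tau$. With expectations taken under $e^{-V}$:

- **(D1)** For smooth $G$, we have $\mathbb E[u\,\mathcal LG]=\mathbb E\langle\tau\nabla u,\nabla G\rangle$ and $\mathbb E[fG]=\mathbb E\operatorname{tr}(U\nabla^2G)$.
- **(D2)** We have $\mathbb E\operatorname{tr}(\nabla^2V\,U\tau^{-1}U)\le\mathbb Ef^2$.
- **(D3)** An $L^2$ function orthogonal to all such $f$ is affine.

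These are proved in [14, §4], [14, Lemma 6.1] and [14, §5], respectively. The proofs of these three statements do not use the evenness assumed in that paper; see also [17].

We also need an elementary fact. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$, and a density bounded by $2/\sigma$ has variance at least $\sigma^2/48$. Hence:

**(E)** If $Z$ is log-concave and $\mathbb P(\mathcal A)\ge1/2$, then $\operatorname{Cov}(Z\mid\mathcal A)\succeq\operatorname{Cov}(Z)/48$. The same lower bound passes to Wiener error covariances, since these are minima of covariances of linear residuals.

### 7.2. A variance inequality

**Proposition 7.1.** Let $e^{-V}$ be a smooth probability density on $\mathbb R^m$, and let $G$ be smooth with $0\preceq\nabla^2(V\pm G)\preceq I$. Then, under $e^{-V}$,
$$\inf_{\ell\text{ affine}}\mathbb E(G-\ell)^2\le3\,\mathbb E\operatorname{tr}(I-\nabla^2V).$$

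*Proof.* Replace $(V,G)$ by $((1-\varepsilon)V+\varepsilon|y|^2/2+\text{const},\,(1-\varepsilon)G)$ and use dominated convergence. After a translation we may then assume that (D) applies. Write $H=\nabla^2V$ and $J=\nabla^2G$.

*Step 1: $\tau\succeq I$.* The change of variables formula reads
$$V=y\cdot\nabla\psi-\psi-\log\det\nabla^2\psi .$$
Fix a unit vector $\theta$, and put $\omega=\partial_\theta^2\psi$ and $\Xi=\nabla^2\partial_\theta\psi$. Differentiating twice gives
$$\partial_\theta^2V=\omega+\mathcal L\omega+\operatorname{tr}(\tau\Xi\tau\Xi).$$
Since $\nabla\omega=\Xi\theta$, we have $\langle\tau\nabla\omega,\nabla\omega\rangle\le\omega\operatorname{tr}(\tau\Xi\tau\Xi)$. Therefore $\mathcal L\log\omega\le1/\omega-1$.

Let $\zeta=(\log\omega)_+$. As $\tau$ is bounded, $\log\omega$ is at most a constant plus $\log\det\nabla^2\psi=\phi(\nabla\psi)-V$. Hence $\zeta\in L^2$. For a cutoff $\chi\in C_c^\infty$, (D1) gives
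$$\mathbb E\big[\chi^2\zeta(1-1/\omega)\big]\le-\mathbb E\langle\tau\nabla(\chi^2\zeta),\nabla\zeta\rangle\le\mathbb E\big[\zeta^2\langle\tau\nabla\chi,\nabla\chi\rangle\big].$$
Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. Then $\zeta=0$, so $\omega\le1$ and $\tau\succeq I$.

*Step 2.* Put $P=JH^{-1}J$. By (D1), Cauchy–Schwarz and (D2),
$$\mathbb E[fG]=\mathbb E\big\langle H^{-1/2}J\tau^{1/2},\,H^{1/2}U\tau^{-1/2}\big\rangle_{HS}\le\big(\mathbb E\operatorname{tr}(P\tau)\big)^{1/2}\|f\|_2 .$$
By (D1) and (D3), the functions $f$ are dense in the orthogonal complement of the affine functions. It therefore suffices to bound $\mathbb E\operatorname{tr}(P\tau)$.

The hypothesis says that $\pm J\preceq H$ and $\pm J\preceq I-H$. The first inequality gives $J^2\preceq P\preceq H$. The second, read in an eigenbasis of $J$, gives $\operatorname{tr}J^2\le\operatorname{tr}(I-H)$. Hence
$$\operatorname{tr}P=\operatorname{tr}J^2+\operatorname{tr}\big((I-H)H^{-1/2}J^2H^{-1/2}\big)\le2\operatorname{tr}(I-H).$$
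By Step 1, $\operatorname{tr}(P\tau)\le\operatorname{tr}P+\operatorname{tr}(H(\tau-I))$. Finally, (D1) and cutoffs give $\mathbb E\operatorname{tr}(H\tau)=\mathbb E[y\cdot\nabla V]=m$. Combining the three estimates proves the claim. ∎

### 7.3. Overlaps

Let $\rho$ be a log-concave probability density on $\mathbb R^k\times\mathbb R^m$, taken to vanish outside the interior of its support. Define
$$M(\rho)=\int\sup_x\rho(x,y)\,dy,\qquad O(w)=\iint\min\{\rho(x+w,y),\rho(x,y)\}\,dx\,dy,\qquad \Omega(\rho)=\int O .$$
The function $O$ is even, continuous and log-concave, with $O(0)=1$.

**Lemma 7.2.** $M(\rho)\,\Omega(\rho)\le4^k$.

*Proof.* Let $v(y,t)=\operatorname{vol}\{x:\rho(x,y)>e^{-t}\}$. With respect to $e^{-t}\,dt\,dy$, the functions $\mathbf 1_{v>0}$, $v$ and $v^2$ have integrals $M(\rho)$, $1$ and $\Omega(\rho)$. If $v(u')>0$, log-concavity gives $v((u+u')/2)\ge2^{-k}v(u)$. The Prékopa–Leindler inequality now yields $2^k\ge\sqrt{M(\rho)\Omega(\rho)}$. ∎

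**Lemma 7.3.** Let $R=x-\Psi_{\rm mean}(y)$ and $\theta\in\mathbb R^N$. If $b=\mathbb E|\theta\cdot R|>0$, then $\mathbb E\exp(c|\theta\cdot R|/b)\le2$.

*Proof.* The pair $(\theta\cdot x,y)$ has a log-concave density; let $O$ be its overlap function. For a unimodal density $h$ on $\mathbb R$ and $w>0$, the integral $\int\min\{h(\cdot+w),h\}$ is the least mass outside an interval of length $w$. Applying this conditionally on $y$ gives
$$\tfrac12\,\mathbb P\big(|\theta\cdot(x-x')|>w\big)\le O(w)\le\mathbb P\big(|\theta\cdot R|>w/2\big).$$
With $w_0=2eb$, Markov's inequality gives $O(w_0)\le e^{-1}$. By log-concavity, $O(w)\le e^{-w/w_0}$ for $w\ge w_0$. This proves the assertion for $x-x'$ in place of $R$. Since $R=\mathbb E[x-x'\mid x,y]$, Jensen's inequality finishes the proof. ∎

### 7.4. Proof of Theorem 3.4

Put $X=Bx$ and $W_X=BWB^T$, and let $\rho$ be the density of $(X,y)$. Since $\mathbb P(X\in\varphi(y))\le vM(\rho)$, the theorem follows from the next proposition.

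**Proposition 7.4.** $M(\rho)\le\big(C(1+d/k)\big)^{k/2}(\det W_X)^{-1/2}$.

*Proof. Step 1: reductions.* Add independent $N(0,\varepsilon I)$ noise to $g$. As $\varepsilon\to0$, both $d$ and $W_X$ converge, and $M(\rho)\le\liminf M(\rho_\varepsilon)$ by Fatou's lemma. We may thus assume that $g$ is non-degenerate.

After an affine change of coordinates, $g\sim N(0,I)$, $\mathbb Ea=0$ and $\operatorname{Cov}(a)=\operatorname{diag}(\alpha_i)$. Then $d=\sum\alpha_i/(1+\alpha_i)$. At most $2d$ indices have $\alpha_i>1$. The remaining coordinates form a vector $a_w$ with $\mathbb E|a_w|^2\le2d$.

Condition on the event that $|a_w|^2\le6d$ and that $(X,a)$ lies in a large ball. This event is convex and has probability at least $1/2$. Let $\rho'$ be the conditional density of $(X,y)$, and $W'$ the corresponding Wiener error covariance. Then $\rho'\le2\rho$, so $\Omega(\rho')\le2\Omega(\rho)$, and $W'\succeq W_X/48$ by (E). Set
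$$\lambda=\tfrac1{10}\sqrt{k/(k+d)}.$$
By Lemma 7.2, it suffices to prove
$$\Omega(\rho')\ge(c\lambda)^k\sqrt{\det W'}. \tag{3}$$
From now on we work under $\rho'$, translated so that it is centred.

For $s\in\mathbb R^k$ define
$$V_s(y)=-\log\int e^{s\cdot x}\rho'(x,y)\,dx .$$
This function is smooth and convex. Its Hessian is $I-\operatorname{Cov}_{s,y}(a)$, where the covariance is taken under the posterior tilted by $e^{s\cdot X}$. In particular $0\preceq\operatorname{Cov}_{s,y}(a)\preceq I$. The at most $2d$ indices with $\alpha_i>1$ contribute at most $2d$ to its trace, and $a_w$ contributes at most $6d$. Thus, for all $s$ and $y$,
$$0\preceq\nabla^2V_s\preceq I,\qquad\operatorname{tr}(I-\nabla^2V_s)\le8d. \tag{4}$$

*Step 2: a Laplace transform adapted to linear decoders.* Define
$$\Lambda(s)=\min_{\eta\in\mathbb R^m}\log\mathbb E\,e^{s\cdot X+\eta\cdot y}.$$
The minimiser is unique and smooth in $s$. The function $\Lambda$ is convex and non-negative, with $\Lambda(0)=0$. Its Hessian $S(s)$ is the Wiener error covariance under the minimising tilt, so $S(0)=W'$.

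Fix $s$, and put $\bar V=(V_s+V_{-s})/2$ and $G=(V_{-s}-V_s)/2$. For $|t|\le1/2$ let
$$\Phi(t)=\min_\eta\log\int e^{-\bar V+tG+\eta\cdot y}\,dy .$$
Differentiation gives $\Phi''(t)=\inf_{\ell\text{ affine}}\mathbb E(G-\ell)^2$ under the minimising probability measure. The functions $\bar V-tG\pm G/2$ are convex combinations of $V_s$ and $V_{-s}$. Proposition 7.1, applied to $G/2$, and (4) therefore give $\Phi''\le96d$.

Hölder's inequality in $x$ gives $\Lambda(ts)\le\Phi(t)$. Since $\Lambda\ge0$ and $96d\lambda^2\le k$,
$$\Lambda(\lambda s)\le\Phi(\lambda)+\Phi(-\lambda)\le2\Phi(0)+k. \tag{5}$$

*Step 3: bounding $\Phi(0)$.* Let $O$ be the overlap function of $\rho'$. We have
$$\rho'(x,y)\rho'(\tilde x,y)\le\sup\rho'(\cdot,y)\cdot\min\{\rho'(x,y),\rho'(\tilde x,y)\}.$$
Cauchy–Schwarz in $y$ then gives
$$e^{2\Phi(0)}\le\Big(\int e^{-\bar V}\Big)^2\le M(\rho')\int e^{s\cdot w}O(w)\,dw .$$

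Let $D=\{O\ge e^{-k}\}$, a symmetric convex body. By log-concavity, $O(w)\le e^{k-k\|w\|_D}$ and $\sqrt{O(w)}\le O(w/2)$. For $s\in(k/2)D^\circ$ it follows that $e^{s\cdot w}O(w)\le e^{k/2}O(w/2)$. By Lemma 7.2,
$$e^{2\Phi(0)}\le e^{k/2}8^k\le e^{3k}.$$
Together with (5), this shows that
$$\Lambda\le4k\quad\text{on}\quad T:=(\lambda k/2)D^\circ. \tag{6}$$

*Step 4: comparing volumes.* Let $\tilde X$ be the centred Wiener residual under the minimising tilt at $s$. It is log-concave with covariance $S=S(s)$. Moving $s$ in a direction $u$ changes the tilt, to first order, by $u\cdot\tilde X$. As $\tilde X$ is uncorrelated with $y$, the resulting change of the regression coefficient does not affect $S$ to first order. So by (A),
$$|\partial_u\log\det S|=\big|\mathbb E\big[|S^{-1/2}\tilde X|^2\,(u\cdot\tilde X)\big]\big|\le\sqrt{8k}\,\langle Su,u\rangle^{1/2}.$$

For $s\in T/2$ put $b(t)=\Lambda(ts)$. Convexity and (6) give
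$$\int_0^1\sqrt{b''}\le\sqrt{b'(1)}\le\sqrt{b(2)}\le2\sqrt k .$$
Hence $\det S(s)\ge e^{-6k}\det W'$ on $T/2$.

For $s,s'\in T/2$ we also have $s'\cdot\nabla\Lambda(s)\le\Lambda(s+s')\le4k$. Thus the injective map $\nabla\Lambda$ sends $T/2$ into $8kT^\circ$, and
$$2^{-k}e^{-6k}\det W'\cdot\operatorname{vol}T\le(8k)^k\operatorname{vol}T^\circ .$$
By (C), $\operatorname{vol}T^\circ\ge(c/k)^k\sqrt{\det W'}$. Finally, $D=(\lambda k/2)T^\circ$ and $\Omega(\rho')\ge e^{-k}\operatorname{vol}D$. This proves (3). ∎

### 7.5. Proof of Theorem 3.2 and Corollary 3.3

Choose $B:\mathbb R^N\to\mathbb R^j$ with $BWB^T=I$ and $BKB^T=\operatorname{diag}(1/\gamma_1,\dots,1/\gamma_j)$. The density of $B(x-\Psi_{\rm mean}(y))$ is bounded by $M(\rho)$, so its entropy is at least $-\log M(\rho)$. Gaussians maximise entropy for a given covariance. Proposition 7.4 therefore gives
$$\gamma_j\le(\gamma_1\cdots\gamma_j)^{1/j}\le C(1+d/j). \tag{7}$$

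For $j>d$ we need the sum of the logarithms. We first treat a single exact measurement.

**Lemma 7.5.** Let $(Z,t)\in\mathbb R^n\times\mathbb R$ be log-concave with invertible covariance. Then
$$\mathbb E\log\det\operatorname{Cov}(Z\mid t)\ge\log\det\operatorname{Cov}(Z,t)-\log\operatorname{Var}t-C .$$

*Proof.* At level $l$, split the range of $t$ into $2^l$ intervals of equal probability. For such an interval $\mathcal I$, let $\mathbb E_{\mathcal I}$ denote conditioning on $t\in\mathcal I$. Let $S_{\mathcal I}$ be the conditional covariance of the residual of $Z$ after affine regression on $t$.

Let $j$ be the number of intervals between $\mathcal I$ and the nearer end of the range, and put $L=\max(j,1)$. Let $\mathcal I_\pm$ be the two halves of $\mathcal I$ at the next level. We claim that
$$\tfrac12\big(\log\det S_{\mathcal I_+}+\log\det S_{\mathcal I_-}\big)\ge\log\det S_{\mathcal I}-C/L. \tag{8}$$
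By an affine change of $Z$ that may involve $t$, assume that under $\mathbb E_{\mathcal I}$ the vector $Z$ is isotropic and uncorrelated with $t$. Put $h(t)=\mathbb E[Z\mid t]$.

*Replicas.* The density of $t$, viewed as a function of the quantile, is concave. So for $j\ge1$ it varies on $\mathcal I$ by a factor of at most $1+1/j$.

Let $\rho$ be the density of $(Z,t)$, and let $\pi$ be the log-concave law with density proportional to $\mathbf 1_{\mathcal I}(t)\prod_{i=1}^L\rho(z_i,t)$. Under $\pi$, the vectors $Z_1,\dots,Z_L$ are conditionally independent copies of $Z$ given $t$. The density of $t$ under $\pi$ is within a factor $e$ of its density under $\mathbb E_{\mathcal I}$.

For a unit vector $\theta$, apply (7), with one measurement, to the pair $(L^{-1/2}\sum_i\theta\cdot Z_i,\,t)$ under $\pi$. This gives
$$L\inf_{\ell\text{ affine}}\mathbb E_\pi(\theta\cdot h-\ell)^2\le C\,\mathbb E_\pi\operatorname{Var}(\theta\cdot Z\mid t)\le C .$$
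Under $\mathbb E_{\mathcal I}$ the function $h$ is orthogonal to the affine functions. Therefore
$$\mathbb E_{\mathcal I}\,hh^T\preceq(C/L)I. \tag{9}$$

By (9) and conditional independence, the second moment matrix of $(Z_1,\dots,Z_L)$ under $\pi$ is at most $CI$. For symmetric $H$, centring and (A) give
$$\operatorname{Var}_\pi\sum_i\langle HZ_i,Z_i\rangle\le CL\|H\|_{HS}^2 .$$
The conditional expectation of this sum given $t$ is $L\,\mathbb E[\langle HZ,Z\rangle\mid t]$. Hence
$$\operatorname{Var}_{\mathcal I}\,\mathbb E\big[\langle HZ,Z\rangle\mid t\big]\le C\|H\|_{HS}^2/L. \tag{10}$$

*Proof of (8).* Write $\mathbb E_{\mathcal I_\pm}ZZ^T=I\pm\Delta$. By (10), $\|\Delta\|_{HS}^2\le C/L$.

We have $S_{\mathcal I_\pm}=I\pm\Delta-Q_\pm$, where $Q_\pm$ is the second moment matrix of the affine regression of $Z$ on $t$ in $\mathcal I_\pm$. It has rank at most two. By (9),
$$0\preceq Q_\pm\preceq\mathbb E_{\mathcal I_\pm}hh^T\preceq(C/L)I .$$
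By (E), $S_{\mathcal I_\pm}\succeq I/48$. Apply $\log u\ge(u-1)-C(u-1)^2$, valid for $u\ge1/48$, to the eigenvalues of $S_{\mathcal I_\pm}$. On averaging over the two signs the terms $\pm\operatorname{tr}\Delta$ cancel, and (8) follows.

*Summation.* The average of $1/L$ over the intervals of level $l$ is at most $C(l+1)2^{-l}$, which is summable. At level zero, $\log\det S_{\mathcal I}=\log\det\operatorname{Cov}(Z,t)-\log\operatorname{Var}t$.

At every level, $S_{\mathcal I}\preceq\operatorname{Cov}(Z\mid t\in\mathcal I)$. These covariances converge almost surely to $\operatorname{Cov}(Z\mid t)$ by martingale convergence. Their log-determinants are bounded above by the uniformly integrable variables $\mathbb E_{\mathcal I}|Z|^2$. The reverse Fatou lemma completes the proof. ∎

**Lemma 7.6.** Let $(Z,b)$ be log-concave with $\operatorname{Cov}(Z)$ invertible, and let $\Gamma$ be an independent standard Gaussian vector. Then
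$$\mathbb E\log\det\operatorname{Cov}(Z\mid b+\Gamma)\ge\log\det\operatorname{Cov}(Z)-5\operatorname{tr}\operatorname{Cov}(b).$$

*Proof.* Observe $ub+\beta_u$ for $0\le u\le1$, where $\beta$ is an independent Brownian motion. The posterior at time $u$ is log-concave. Let $\Sigma_u$ be the posterior covariance of $Z$. The filtering equations give
$$d\Sigma_u=\sum_i\kappa_i\,d\tilde\beta_i-\sum_ic_ic_i^T\,du,$$
where $\tilde\beta$ is the innovation Brownian motion, $c_i=\operatorname{Cov}_u(Z,b_i)$, and $\kappa_i=\operatorname{Cov}_u\big((Z-\mathbb E_uZ)^{\otimes2},b_i\big)$.

By Itô's formula, the drift of $\log\det\Sigma_u$ is
$$-\sum_i\Big(c_i^T\Sigma_u^{-1}c_i+\tfrac12\big\|\Sigma_u^{-1/2}\kappa_i\Sigma_u^{-1/2}\big\|_{HS}^2\Big).$$
The first term in the bracket is at most $\operatorname{Var}_ub_i$. By (A), the second is at most $4\operatorname{Var}_ub_i$. The same bound shows that the martingale part is square integrable. Integrate over $u$ and use $\mathbb E\operatorname{Var}_ub_i\le\operatorname{Var}b_i$. ∎

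*Proof of Theorem 3.2.* Let $X=Bx$, where $B$ has $\operatorname{rank}W$ rows and $BWB^T=I$. Choose coordinates in which $\operatorname{Cov}(y)=I$ and $\operatorname{Cov}(a)=\operatorname{diag}(\beta_i)$. Then $\sum\beta_i=d$, and the coordinates of $g$ are independent.

Let $y_s$ consist of the coordinates with $\beta_i>1/2$; there are at most $2d$ of them. Let $y_w$ consist of the others. Their total signal-to-noise ratio is $\sum_{\beta_i\le1/2}\beta_i/(1-\beta_i)\le2d$.

We condition first on $y_w$, and then on the coordinates of $y_s$ one at a time. If $y^*$ denotes the coordinates of $y_s$ not yet conditioned on, consider
$$\mathcal D=\log\det\operatorname{Cov}(X,y^*)-\log\det\operatorname{Cov}(y^*)$$
under the current conditional law. This is the log-determinant of the Wiener error covariance of $X$ given $y^*$. Initially $\mathcal D\ge0$, since using fewer measurements can only increase the error covariance.

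Conditioning on $y_w$ lowers $\mathbb E\mathcal D$ by at most $10d$. This follows from Lemma 7.6 for the first term of $\mathcal D$ and from Jensen's inequality for the second.

Conditioning on a coordinate $t$ of $y^*$ lowers $\mathbb E\mathcal D$ by at most $C$. Here Lemma 7.5 handles the first term. For the second, Jensen's inequality bounds the expected log-determinant of the remaining coordinates by $\log\det\operatorname{Cov}(y^*)-\log\operatorname{Var}t$.

At the end, $\mathcal D=\log\det\operatorname{Cov}(X\mid y)$. Therefore
$$-\sum_j\log\gamma_j=\log\det\mathbb E\operatorname{Cov}(X\mid y)\ge\mathbb E\log\det\operatorname{Cov}(X\mid y)\ge-Cd .$$
For $j>d$ this gives $\gamma_j\le e^{Cd/j}\le1+C'd/j$. For $j\le d$, use (7). ∎

*Proof of Corollary 3.3.* The posterior mean minimises the conditional squared error, also among set-valued decoders. Hence
$$c_{\rm opt}(2)^2=\operatorname{tr}K=\tfrac12\operatorname{kersize}(2)^2 .$$
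The rearrangement inequality for traces gives $\operatorname{tr}K\ge\sum_jw_j/\gamma_j$, which yields the first lower bound.

The indices $j\ge r/2$ carry at least half of $\operatorname{tr}W$. Thus $\operatorname{tr}K\ge\frac12\operatorname{tr}W/(1+2Cd/r)$. Also,
$$\operatorname{tr}W-\operatorname{tr}K\le w_1\sum_j\log\gamma_j\le C(d/r)\operatorname{tr}W .$$
Use the first estimate if $r<2Cd$ and the second otherwise. ∎

### 7.6. Proof of Theorem 3.1

The optimal residual need not be log-concave. The next lemma compares it with a Gaussian vector using only the tail bound of Lemma 7.3.

**Lemma 7.7.** Let $R\in\mathbb R^n$ be isotropic, with $\mathbb Ee^{c_1|\theta\cdot R|}\le2$ for all unit vectors $\theta$, where $c_1\le1$ is universal. Let $\|\cdot\|$ be a seminorm and $\varrho=\mathbb E\|R\|$. Then $\|v\|\le C\varrho|v|$ for all $v$. Moreover, if $\Gamma$ is standard Gaussian in a subspace $F$ of dimension $q$, then
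$$\mathbb E\|\Gamma\|\le Cq^{2/5}\varrho .$$

*Proof.* The first and second moments of $s\cdot R$ are comparable. So every $s$ in the dual unit ball satisfies $|s|\le C\,\mathbb E|s\cdot R|\le C\varrho$. This proves the first assertion.

Take $\Gamma$ independent of $R$. Choose measurably $s(v)$ in the dual unit ball with $s(v)\cdot v=\|v\|$. Let $P$ be the orthogonal projection onto $F$, and set
$$b=q^{3/5},\qquad \xi=PR\,\mathbf 1_{|PR|\le b},\qquad\delta=\sqrt{c_1/b},\qquad f(t)=\mathbb E\big[s(\Gamma+t\xi)\cdot R\big].$$
Then $|f(t)|\le\varrho$ for all real $t$.

Put $L_t=\exp(t\,\Gamma\cdot\xi-t^2|\xi|^2/2)$ and $v_t(\Gamma)=\mathbb E_R[RL_t]$. The Gaussian shift formula gives $f(t)=\mathbb E[s(\Gamma)\cdot v_t(\Gamma)]$. The Hermite expansion $v_t=\sum_lt^lv^{(l)}$ is orthogonal in $L^2(\Gamma)$. Hence $f(t)=\sum_l a_lt^l$, with
$$|a_l|\le C\varrho\,\delta^{-l}\|v_\delta\|_2 .$$

We claim that $\|v_\delta\|_2\le Cq$. We have $0\le L_\delta\le e^{|\Gamma|^2/2}$. For each unit vector $\theta$, split $\theta\cdot R$ at the level $C(1+|\Gamma|^2)$ and use the tail assumption. This gives
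$$|v_\delta(\Gamma)|\le C(1+|\Gamma|^2)\,\mathbb E_RL_\delta+C .$$
Let $\xi'$ be an independent copy of $\xi$. The shift formula gives
$$\mathbb E\big[(1+|\Gamma|^2)^2(\mathbb E_RL_\delta)^2\big]=\mathbb E\Big[e^{\delta^2\xi\cdot\xi'}\big(1+|\Gamma+\delta(\xi+\xi')|^2\big)^2\Big]\le Cq^2\,\mathbb Ee^{\delta^2|R\cdot\xi'|}.$$
The last expectation is at most $2$, because $\delta^2|\xi'|\le c_1$. The claim follows.

Consequently the Taylor polynomial of $f$ of degree $\lceil\log_2(2q)\rceil$ is bounded by $C\varrho$ on $[-\delta/2,\delta/2]$. Bernstein's inequality at the centre of this interval gives
$$|a_1|\le C\varrho\log(2q)/\delta\le C\varrho\,q^{2/5}.$$

On the other hand, $a_1=\mathbb E\big[s(\Gamma)\cdot\mathbb E[R\xi^T]\,\Gamma\big]$. By Bessel's inequality,
$$\big\|\mathbb E[R\xi^T]-P\big\|_{HS}^2\le\mathbb E\big[|PR|^2\mathbf 1_{|PR|>b}\big]\le\mathbb E|PR|^4/b^2\le Cq^{4/5}.$$
Therefore $\big|a_1-\mathbb E\|\Gamma\|\big|\le C\varrho\,q^{2/5}$, which proves the lemma. ∎

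*Proof of Theorem 3.1.* We may assume $W\neq0$. Put
$$R=x-\Psi_{\rm mean}(y),\qquad\tilde X=x-\Psi_{\rm lin}(y),\qquad h=\tilde X-R=\mathbb E[\tilde X\mid y].$$
All three vectors lie in the range of $W$, on which $K$ is invertible by (7). Choose coordinates there with $K=I$ and $W=\operatorname{diag}(\gamma_j)$. Then $\operatorname{Cov}(h)=\operatorname{diag}(\gamma_j-1)$.

By Lemma 7.3, the vector $R$ satisfies the hypotheses of Lemma 7.7. By (2), $\varrho=\mathbb E\|R\|\le\operatorname{kersize}(1)$.

For each power of two $q\le d$, let $P_q$ be the projection onto the coordinates $q\le j<2q$. The vector $P_q\tilde X$ is centred and log-concave. By Theorem 3.2, its covariance is at most $(Cd/q)I$. Jensen's inequality, (B), Gaussian comparison and Lemma 7.7 give
$$\mathbb E\|P_qh\|\le\mathbb E\|P_q\tilde X\|\le C\sqrt{d/q}\,\log(2q)\,q^{2/5}\varrho .$$
The sum of these bounds over the powers of two is at most $C\sqrt d\,\varrho$.

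Let $P_\infty$ be the projection onto the remaining coordinates. All of them have $j>d$, so $\gamma_j\le C$ and $\gamma_j-1\le C\log\gamma_j$. The first assertion of Lemma 7.7 and Theorem 3.2 give
$$\mathbb E\|P_\infty h\|\le C\varrho\Big(\sum_{j>d}(\gamma_j-1)\Big)^{1/2}\le C\sqrt d\,\varrho .$$
Hence $\mathbb E\|h\|\le C\sqrt d\,\varrho$, which is (ii).

Finally, $\tilde X=R+h$ is log-concave. Borell's moment inequality and (2) give
$$\operatorname{Err}(\Psi_{\rm lin},p)\le Cp\,\mathbb E\|\tilde X\|\le Cp\sqrt{1+d}\,\operatorname{kersize}(1)\le 2Cp\sqrt{1+d}\;c_{\rm opt}(p).$$
The remaining inequalities in (i) follow from (2) and the definition of $c_{\rm opt}$. ∎
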